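\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Cost}{\mathsf{C}}
\newcommand{\Obl}{\mathsf{O}}
\newcommand{\Perm}{\mathsf{P}}
\newcommand{\To}{\Rightarrow}
\newcommand{\non}{{\sim}}
\newcommand{\cf}{\mathrel{\#}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Supp}{\mathrm{Sup}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Df}{\mathrm{Df}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Fall}{\mathrm{Fall}}

\begin{document}

\title{Deontic Meta-Rules in Quadratic Time and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Defeasible Deontic Logic with meta-rules represents norms that enact, require or forbid other norms. Olivieri, Governatori, Cristani, Rotolo and Sattar defined a simple and a cautious variant of this logic, and computed the extension of a theory of size $\Sigma$ in time $O(\Sigma^5)$.

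We make two contributions. First, we give deterministic algorithms running in time $O(\Sigma^2)$ for the simple variant and $O(\Sigma^{3/2})$ for the cautious one. Both are linear when reparation chains have bounded length, and quadratic time suffices even if meta-rules are nested to any depth. Second, we prove matching lower bounds in three restricted senses, with cautious conflicts resolved index by index as in the original procedures. The exponents $2$ and $3/2$ are unconditionally optimal for three-valued networks that evaluate the proof conditions. The exponent $2$ is optimal for all algorithms under the moderate-dimension Orthogonal Vectors conjecture. The exponent $3/2$ is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.
\end{abstract}

\section{Introduction and Background}\label{sec:intro}

A normative system regulates its own content as well as the conduct of its addressees. A directive may oblige a legislature to enact a provision, and may name a second provision that becomes due if the first is not enacted. In a rule-based language this is a \emph{meta-rule} such as
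\[
\zeta\colon a\To_\Obl(\alpha\colon b\To_\Obl c)\otimes(\beta\colon b\To_\Obl d).
\]
Its head is a \emph{reparation chain}: each element becomes obligatory when the obligations before it are violated.

Olivieri et al.\ \cite{dmr} developed a Defeasible Deontic Logic for such rules, in two variants. In the \emph{simple} variant a rule conflicts with the negation of any rule having the same content. In the \emph{cautious} variant it also conflicts with rules that attach incompatible effects to the same conditions. Their main result \cite[Theorems 3 and 4]{dmr} is that, in both variants, the extension of a theory (everything that it proves or refutes) can be computed in time $O(\Sigma^5)$, where $\Sigma$ is the size of the theory. We know of no better published bound. They allow one level of nesting, and leave the complexity of deeper nesting open.

Ordinary Defeasible Logic has linear complexity \cite{maher}. It is thus natural to ask how much of the gap is really due to meta-rules. Let $s$ be the number of pairs in the superiority relation, and $\ell$ the length of the longest chain. We obtain the following running times (Theorems~\ref{th:main} and~\ref{th:nested}).

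\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & Simple & Cautious\\
\hline
Bound of \cite{dmr} & $O(\Sigma^5)$ & $O(\Sigma^5)$\\
New bound & $O(\Sigma+\ell s)$ & $O(\Sigma+\min\{\ell^2s,\Sigma\sqrt s\})$\\
\quad worst case & $O(\Sigma^2)$ & $O(\Sigma^{3/2})$\\
\quad bounded $\ell$ & $O(\Sigma)$ & $O(\Sigma)$\\
Unbounded nesting & $O(\Sigma^2)$ & $O(\Sigma^2)$\\
\hline
\end{tabular}
\end{center}

Our algorithms compile the proof conditions into a three-valued network and propagate values through it. We prove, without any hypothesis, that such networks cannot achieve smaller worst-case exponents (Theorem~\ref{th:net}). For other algorithms we give reductions. An exponent below $2$ for the simple variant would refute the moderate-dimension Orthogonal Vectors conjecture (Theorem~\ref{th:ov}). A combinatorial algorithm with exponent below $3/2$ for the cautious variant would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication (Theorem~\ref{th:tri}). The cautious lower bounds refer to the index-by-index treatment of conflicts in the procedures of \cite{dmr}; see Remark~\ref{rem:reading}.

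In this sense the simple variant is the harder of the two. The reason is that it makes the rebuttal of an attack depend on the label of the rule being defended.

\section{Synopsis and Structure of the Paper}

We proceed in three steps.
\begin{itemize}
\item Section~\ref{sec:logic} presents the logic, writing each pair of positive and negative proof conditions as one three-valued formula.
\item Section~\ref{sec:algo} describes the algorithms, and then proves their correctness and complexity.
\item Section~\ref{sec:lower} proves the lower bounds.
\end{itemize}
Section~\ref{sec:related} discusses earlier work and the origin of the techniques we use. Section~\ref{sec:conc} lists open questions.

\section{Defeasible Deontic Logic with Meta-Rules}\label{sec:logic}

The logic in this section is that of \cite{dmr}, in a more compact notation.

\subsection{Basics}

A \emph{plain literal} is an atom or a negated atom. The \emph{modes} are $\Cost$ (constitutive), $\Obl$ (obligation) and $\Perm$ (permission).

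\begin{definition}[Rule]
A \emph{rule} has the form $\rho\colon A(\rho)\hookrightarrow_X c_1\otimes\dots\otimes c_k$. Here $\rho$ is a unique label, the finite set $A(\rho)$ is the body, the arrow is $\To$ (defeasible rule) or $\leadsto$ (defeater), and $X$ is a mode. The sequence $C(\rho)=(c_1,\dots,c_k)$ is the head, and $k=1$ unless the rule is defeasible with mode $\Obl$. The \emph{content} of a rule is everything but its label.

In a \emph{standard rule} the head consists of plain literals, and the body of items $l$, $Yl$ and $\neg Yl$, with $l$ a plain literal and $Y\in\{\Obl,\Perm\}$. A \emph{rule expression} is a standard rule or its negation. In a \emph{meta-rule}, rule expressions take the place of some plain literals.
\end{definition}

\begin{definition}[Theory]
A \emph{theory} is a triple $D=(F,R,>)$, where $F$ is a finite set of plain literals and $R$ a finite set of rules. The superiority relation $>$ is a binary relation on the set $R^*$ of rules that belong to $R$ or occur inside a member of $R$.
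\end{definition}

Put $s=|{>}|$, and let $\ell$ be the greatest length of a head in $R^*$. As in \cite{dmr}, embedded rules are written out in full, and the \emph{size} $\Sigma$ counts all occurrences of literals and of rules, plus $2s$.

The \emph{elements} of $D$ are the plain literals over its atoms, together with $\rho$ and $\neg\rho$ for $\rho\in R^*$. The complement of an element $e$ is $\non e$. A \emph{position} is a pair $o=(\rho,i)$ with $\rho\in R^*$ and $1\le i\le|C(\rho)|$. We write $r(o)=\rho$, and $h(o)$ for the $i$-th element of $C(\rho)$. The mode of $o$ is that of $\rho$. There are $O(\Sigma)$ elements and at most $\Sigma$ positions.

\subsection{Conflicting Rules}

\begin{definition}[Conflict]\label{def:conflict}
In both variants, $e\cf e'$ holds if $e,e'$ are complementary literals, or if one is a rule and the other is the negation of a rule with the same content. In the cautious variant it also holds for two unnegated rules with the same body and arrow such that
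\begin{enumerate}
\item[(a)] their modes are equal, and their heads agree before some index at which they have complementary elements; or
\item[(b)] their modes are equal, and one head is a proper prefix of the other; or
\item[(c)] their modes are $\Obl$ and $\Perm$, and their heads are single, complementary elements.
\end{enumerate}
\end{definition}

In \cite{dmr} there is also a \emph{recursive clause}: two meta-rules conflict if their heads contain conflicting rule expressions. The proof conditions below express it by comparing the elements held by two positions.

\subsection{Simple and Cautious Proof Conditions}

We use Kleene's three-valued logic. The values are ordered $\fv<\uv<\tv$, conjunction is minimum, disjunction is maximum, and negation swaps $\tv$ and $\fv$. An empty disjunction is $\fv$ and an empty conjunction is $\tv$. The laws of distributive lattices and De Morgan's laws hold. Formulas are \emph{persistent}: a value $\tv$ or $\fv$ does not change when variables of value $\uv$ receive other values.

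For each mode $X$ and element $e$ there is a variable $[Xe]$. Its values $\tv$, $\fv$ and $\uv$ stand for proved, refuted and unsettled.

\begin{definition}[Applicability]
For body items let $\langle e\rangle=[\Cost e]$, $\langle Ye\rangle=[Ye]$ and $\langle\neg Ye\rangle=\neg[Ye]$. The violation condition $V(e)$ is $[\Cost\non e]$ if $e$ is a literal, and $\neg[\Cost e]$ otherwise. For a rule $\rho$ with head $c_1\otimes\dots\otimes c_k$, put
\begin{equation}\label{eq:app}
\begin{aligned}
\App(\rho,1)&=[\Cost\rho]\wedge\textstyle\bigwedge_{a\in A(\rho)}\langle a\rangle,\\
\App(\rho,i+1)&=\App(\rho,i)\wedge[\Obl c_i]\wedge V(c_i).
\end{aligned}
\end{equation}
A position $o$ is \emph{applicable} if $\App(o)=\tv$, and \emph{discarded} if $\App(o)=\fv$.
\end{definition}

A position $o$ of mode $Y$ is \emph{$X$-attacking} if $(X,Y)$ is one of $(\Cost,\Cost)$, $(\Obl,\Obl)$, $(\Obl,\Perm)$ and $(\Perm,\Obl)$. The cautious variant adds $(\Perm,\Perm)$ when $h(o)$ is a rule expression. The position is \emph{$X$-defending} if $Y=X$ or $(X,Y)=(\Perm,\Obl)$.

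\begin{definition}[Rebuttal]\label{def:rebut}
A position $z$ \emph{rebuts} a position $g$ \emph{for} an element $e$ if
\begin{description}
\item[Simple variant:] $r(z)>r(g)$ and $h(z)\in\{e,\non h(g)\}$;
\item[Cautious variant:] $h(z)\cf h(g)$, and either (i) $r(z)>r(g)$, or (ii) $r(g)\not>r(z)$ and $h(z)>h(g)$.
\end{description}
We call (ii) the \emph{fallback clause}.
\end{definition}

\begin{definition}[Proof Conditions]
Let $\Supp_X(e)$ be the disjunction of $\App(o)$ over the positions with $h(o)=e$ in defeasible rules of mode $X$. With $g$ ranging over $X$-attacking and $z$ over $X$-defending positions, let
\begin{equation}\label{eq:att}
\Att_X(e)=\bigvee_{g\,:\,h(g)\cf e}\Big(\App(g)\wedge\neg\bigvee_{z\text{ rebuts }g\text{ for }e}\App(z)\Big),
\end{equation}
and let $W_X(e)=\Supp_X(e)\wedge\neg\Att_X(e)$. The proof conditions are
\begin{gather*}
\Phi(\Cost e)=\begin{cases}
\tv&\text{if }e\in F\cup R,\\
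\fv&\text{if }e\notin F\cup R\text{ and }e\cf e'\text{ for some }e'\in F\cup R,\\
W_\Cost(e)&\text{otherwise,}
\end{cases}\\
\Phi(\Obl e)=W_\Obl(e),\qquad \Phi(\Perm e)=[\Obl e]\vee W_\Perm(e).
\end{gather*}
\end{definition}

\begin{definition}[Proof and Extension]
A \emph{proof} is a finite sequence of conclusions $\pm\partial_Xe$. Initially all variables are $\uv$. The step $+\partial_Xe$ is allowed when $\Phi(Xe)=\tv$, and sets $[Xe]$ to $\tv$. The step $-\partial_Xe$ is allowed when $\Phi(Xe)=\fv$, and sets $[Xe]$ to $\fv$. The \emph{extension} of $D$ is the set of conclusions that occur in some proof.
\end{definition}

By persistence, no proof contains both $+\partial_Xe$ and $-\partial_Xe$, and proofs can be concatenated. The extension therefore never contains both.

\begin{remark}\label{rem:reading}
Spelling out $\Phi=\tv$ and $\Phi=\fv$ gives Definitions 7--9 and 18--23 of \cite{dmr}, where the tags for rules are written $\partial^m$. Three conventions should be stated.
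\begin{enumerate}
\item We correct evident misprints. Each negative condition is the strong negation of the positive one, as \cite{dmr} stipulates, and a rebutting rule is always compared with the attacker.
\item We resolve cautious conflicts between chains index by index, as the procedures \textsc{Conflicts} and \textsc{CheckRule} of \cite{dmr} do. The printed conditions can also be read as comparing whole meta-rules. Theorem~\ref{th:main} holds for that reading as well (Remark~\ref{rem:whole}).
\item For rules in the cautious variant, the disjunct $[\Obl e]$ of $\Phi(\Perm e)$ occurs in the algorithm of \cite{dmr} but not in the printed condition. All our proofs apply with or without it.
\end{enumerate}
\end{remark}

\begin{example}\label{ex:one}
Let $\alpha_1,\alpha_2,\varphi$ be standard rules with the same content. Let $R$ consist of
\[
\zeta\colon\emptyset\To_\Obl\alpha_1\otimes\alpha_2,\qquad
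\eta\colon\emptyset\To_\Obl\alpha_1,\qquad
\gamma_j\colon\emptyset\To_\Obl\neg\varphi\quad(j=1,2),
\]
with $\zeta>\gamma_1$ and $\eta>\gamma_2$. Both variants prove $+\partial_\Obl\alpha_1$ and $-\partial_\Cost\alpha_1$, so $(\zeta,2)$ becomes applicable. In the cautious variant $\eta$ rebuts $\gamma_2$ for every element, and we obtain $+\partial_\Obl\alpha_2$. In the simple variant it does so for $\alpha_1$ only, and we obtain $-\partial_\Obl\alpha_2$.
\end{example}

\section{Algorithms}\label{sec:algo}

Written out in full, the formulas \eqref{eq:att} can have cubic size. Many of their disjunctions, however, differ from a common one by a few missing terms. We store the common disjunction once and record only what is missing.

\begin{definition}[Network]\label{def:net}
A \emph{network} is an acyclic three-valued circuit whose inputs are the variables $[Xe]$. Its gates are the constants $\tv$ and $\fv$, negations, conjunctions and disjunctions of any arity, and pooled gates. A \emph{pool} is a list of nodes, which many gates may share. A \emph{pooled gate} names a pool and a set of \emph{omitted} entries, and computes the disjunction of the other entries.

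The \emph{size} of a network is the total number of nodes, wires, pool entries and omissions. It is a \emph{network for $D$} if, for all $X$ and $e$, it has an output that equals $\Phi(Xe)$ under every three-valued valuation.
\end{definition}

We work on a word RAM with words of $\Theta(\log\Sigma)$ bits. Atoms and labels are integers of magnitude $O(\Sigma)$.

\subsection*{Description of Algorithm \textsc{Extension}}

\begin{enumerate}
\item Run \textsc{Keys}, which represents the conflict relation in linear space.
\item Build the nodes $\App(o)$ from \eqref{eq:app}, and the nodes $\Supp_X(e)$.
\item For each mode $X$, build the nodes $\Att_X(e)$ by \textsc{CompileSimple} or \textsc{CompileCautious}.
\item Build the outputs $\Phi(Xe)$.
\item Run \textsc{Propagate}. Return $+\partial_Xe$ for each variable $[Xe]$ that ends as $\tv$, and $-\partial_Xe$ for each that ends as $\fv$.
\end{enumerate}

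In the two compilation procedures $X$ is fixed, $g$ ranges over $X$-attacking positions, and $z$ over $X$-defending positions. Auxiliary disjunctions with no terms are not built, and a reference to one is a reference to $\fv$.

\subsection*{Description of Procedure \textsc{Keys}}

Encode each rule $\rho\in R^*$ as a string: its sorted body, a separator, its arrow, its mode $X$, and its head $c_1,\dots,c_k$. Embedded rules are represented by their labels. Build the trie of these strings. On the path of $\rho$, let $b$ be the node reached after the arrow, $p_0$ the node after the mode, and $p_i$ the node after $c_i$.

Each element $e$ receives a set $K(e)$ of \emph{keys}, and each key $\kappa$ has a \emph{mate} $\bar\kappa$. The last three rows below apply only in the cautious variant, and $X'$ is the deontic mode other than $X$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l}
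\hline
Element & Keys & Mate\\
\hline
literal $l$ & $(0,l)$ & $(0,\non l)$\\
$\rho$ & $(1,p_k,+)$ & flip the sign\\
$\neg\rho$ & $(1,p_k,-)$ & flip the sign\\
\hline
$\rho$ & $(2,p_{i-1},c_i)$ for $1\le i\le k$ & $(2,p_{i-1},\non c_i)$\\
$\rho$ & $(3,p_k,+)$, and $(3,p_i,-)$ for $1\le i<k$ & flip the sign\\
$\rho$ & $(4,b,X,c_1)$, if $k=1$ and $X\ne\Cost$ & $(4,b,X',\non c_1)$\\
\hline
\end{tabular}
\end{center}
We write $K[\rho]=\bigcup_{c\in C(\rho)}K(c)$ for the keys found in the head of $\rho$.

\subsection*{Description of Procedure \textsc{CompileSimple}}

Here each element $e$ has a single key $\kappa(e)$. Build
\begin{align*}
\Df(\gamma,e)&=\bigvee\{\App(z): r(z)>\gamma,\ h(z)=e\},\\
U(\gamma,\kappa)&=\bigvee\{\App(g)\wedge\neg\Df(\gamma,\non h(g)): r(g)=\gamma,\ \kappa(h(g))=\kappa\}.
\end{align*}
For each key $\kappa$, the nodes $U(\cdot,\kappa)$ form a pool. The node $\Att_X(e)$ is to compute
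\begin{equation}\label{eq:simple}
\bigvee_\gamma\big(U(\gamma,\overline{\kappa(e)})\wedge\neg\Df(\gamma,e)\big).
\end{equation}
We build the term for $\gamma$ explicitly only if both nodes in it exist. The remaining terms are supplied by one gate on the pool of $\overline{\kappa(e)}$, which omits the entries treated explicitly.

\subsection*{Description of Procedure \textsc{CompileCautious}}

For clause (i) of Definition~\ref{def:rebut}, build
\begin{align*}
Z(\zeta,\kappa)&=\bigvee\{\App(z): r(z)=\zeta,\ \kappa\in K(h(z))\},\\
B(\gamma,\kappa)&=\bigvee\{Z(\zeta,\bar\kappa):\zeta>\gamma,\ \bar\kappa\in K[\zeta]\}\qquad(\kappa\in K[\gamma]),\\
\Dir(g)&=\bigvee\{B(r(g),\kappa):\kappa\in K(h(g))\}.
\end{align*}

For the fallback clause, let $H=\{(\chi,\nu):\chi>\nu\text{ and }\chi\cf\nu\}$. Let $I$ be the set of pairs $(r(z),h(z))$, and $Q$ the set of pairs $(r(g),h(g))$. For $(\zeta,\chi)\in I$, build the disjunction $x(\zeta,\chi)$ of the $\App(z)$ with $r(z)=\zeta$ and $h(z)=\chi$. For each $(\gamma,\nu)\in Q$ we need
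\begin{equation}\label{eq:fall}
\Fall(\gamma,\nu)=\bigvee\{x(\zeta,\chi):(\zeta,\chi)\in I,\ (\chi,\nu)\in H,\ \gamma\not>\zeta\}.
\end{equation}
We use the first method below if $\ell^2s\le\Sigma\sqrt s$, and the second otherwise.

\paragraph{First method.}
For each $\chi$, pool the nodes $x(\cdot,\chi)$, and let $x(\chi)$ be their disjunction. Call $(\gamma,\chi)$ \emph{special} if $\gamma>\zeta$ for some $(\zeta,\chi)\in I$. For a special pair, let $J(\gamma,\chi)$ be the gate on the pool of $\chi$ that omits these $\zeta$. For each $\nu$, form a second pool from the nodes $x(\chi)$ with $(\chi,\nu)\in H$. To obtain $\Fall(\gamma,\nu)$, take the gate on this second pool that omits the $\chi$ with $(\gamma,\chi)$ special, and disjoin it with $J(\gamma,\chi)$ for every omitted $\chi$.

\paragraph{Second method.}
Call $\zeta$ \emph{long} if $|C(\zeta)|>\Sigma/\sqrt s$, and \emph{short} otherwise. Call $\nu$ \emph{popular} if $(\chi,\nu)\in H$ for more than $\sqrt s$ elements $\chi$. Whenever $\zeta$ is long or $\nu$ is popular, build
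\[
y(\zeta,\nu)=\bigvee\{x(\zeta,\chi):(\zeta,\chi)\in I,\ (\chi,\nu)\in H\}.
\]
If $\nu$ is popular, pool the nodes $y(\cdot,\nu)$, and let $\Fall(\gamma,\nu)$ be the gate that omits the $\zeta$ with $\gamma>\zeta$. Otherwise build it as
\begin{equation}\label{eq:unpop}
\bigvee_{\zeta\text{ long},\ \gamma\not>\zeta}y(\zeta,\nu)\ \vee\bigvee_{\chi\,:\,(\chi,\nu)\in H}J'(\gamma,\chi).
\end{equation}
Here $J'(\gamma,\chi)$ is a gate on the pool of the $x(\zeta,\chi)$ with $\zeta$ short, and omits the $\zeta$ with $\gamma>\zeta$. It is built once for each pair $(\gamma,\chi)$ that is needed.

\medskip
After either method, build
\begin{equation}\label{eq:cautious}
\begin{aligned}
T(\kappa)&=\bigvee_{g\,:\,\kappa\in K(h(g))}\big(\App(g)\wedge\neg\Dir(g)\wedge\neg\Fall(r(g),h(g))\big),\\
\Att_X(e)&=\bigvee_{\kappa\in K(e)}T(\bar\kappa).
\end{aligned}
\end{equation}

\subsection*{Description of Procedure \textsc{Propagate}}

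All nodes start at $\uv$. A node that receives a value $\tv$ or $\fv$ enters a queue, and is later \emph{processed} once by notifying the gates and pools that use it. When the output $\Phi(Xe)$ is processed, its value is assigned to the input $[Xe]$. An ordinary gate counts its processed arguments of each value, and receives a value as soon as these counts determine one.

For each pool we keep the number $n^+$ of entries processed as $\tv$, and the number $n^\circ$ of entries not yet processed as $\fv$. For a gate $G$ on that pool with omitted set $E_G$, we keep the same two counts $n^+_G$ and $n^\circ_G$ within $E_G$. To \emph{test} $G$ is to assign it $\tv$ if $n^+>n^+_G$, and $\fv$ if $n^\circ=n^\circ_G$. When an entry is processed we update all counts, and then
\begin{itemize}
\item if $n^+$ has increased, we test the gates with $|E_G|\ge n^+-1$;
\item if $n^\circ$ has decreased, we test the gates with $|E_G|\ge n^\circ$.
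\end{itemize}
Every gate is also examined once at the start. The procedure stops when the queue is empty.

\subsection*{Algorithm Execution}

Consider Example~\ref{ex:one} in the simple variant, with $X=\Obl$. The pool for the key of $\neg\varphi$ has one entry for $\gamma_1$ and one for $\gamma_2$. The pooled gate of $\alpha_1$ omits both, and is $\fv$ from the start. The two explicit terms become $\fv$ once $(\zeta,1)$ and $(\eta,1)$ are applicable, which yields $+\partial_\Obl\alpha_1$. The pooled gate of $\alpha_2$ omits only the first entry. It becomes $\tv$ with the second, which yields $-\partial_\Obl\alpha_2$.

\subsection{Computational Properties}

All tables used to build the network are indexed by tuples of $O(1)$ integers of magnitude $O(\Sigma)$. The construction has a constant number of passes. In each pass we first list all lookups and then answer them together by radix sorting. Hence $N$ lookups, insertions or removals of duplicates take deterministic time $O(N+\Sigma)$, and we count each as one step.

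\begin{lemma}\label{lem:keys}
\textsc{Keys} runs in time $O(\Sigma)$, and $e\cf e'$ iff $\bar\kappa\in K(e')$ for some $\kappa\in K(e)$. Both $\sum_e|K(e)|$ and $\sum_o|K(h(o))|$ are $O(\Sigma)$. Moreover, $|K(e)|=O(\ell)$ and $|K[\rho]|=O(\ell^2)$.
\end{lemma}
\begin{proof}
One radix sort orders all bodies. Strings of total length $O(\Sigma)$ over an alphabet of size $O(\Sigma)$ can be sorted lexicographically in time $O(\Sigma)$ \cite[Section 3.2]{ahu}. Comparing consecutive strings then gives the trie.

Two rules have the same content iff their paths end at the same node. Keys of types $0$ and $1$ therefore describe exactly the conflicts common to both variants. Two rules share a node $p_i$ iff they agree in body, arrow, mode and the first $i$ elements of the head. Mates of types $2$ and $3$ thus describe exactly cases (a) and (b) of Definition~\ref{def:conflict}. Two rules share $b$ iff they agree in body and arrow, so type $4$ describes case (c).

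A rule with a head of length $k$ has at most $2k+2$ keys, and every other element has one. Each occurrence of such a rule contributes at least $k$ to $\Sigma$ through its head. The bounds follow. \qed
\end{proof}

\begin{lemma}\label{lem:simple}
\textsc{CompileSimple} builds nodes equal to \eqref{eq:att}. Its running time, and the size of what it builds, are $O(\Sigma+\ell s)$.
\end{lemma}
\begin{proof}
The inner disjunction of \eqref{eq:att} is $\Df(r(g),e)\vee\Df(r(g),\non h(g))$. Apply De Morgan's law, group the positions $g$ by their rule $\gamma$, and factor out $\neg\Df(\gamma,e)$. By Lemma~\ref{lem:keys} the result is \eqref{eq:simple}. If $\Df(\gamma,e)$ is not built, the term for $\gamma$ is just $U(\gamma,\overline{\kappa(e)})$, so the pooled gate is correct.

For each pair $\zeta>\gamma$ we scan the head of $\zeta$. This produces all nodes $\Df$, with at most $\ell s$ wires. The nodes $U$ and their pools have total size $O(\Sigma)$. Each node $\Df(\gamma,e)$ causes one lookup, at most one omission and at most one explicit term. \qed
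\end{proof}

\begin{lemma}\label{lem:cautious}
\textsc{CompileCautious} builds nodes equal to \eqref{eq:att}. Its running time, and the size of what it builds, are $O(\Sigma+\min\{\ell^2s,\Sigma\sqrt s\})$.
\end{lemma}
\begin{proof}
\emph{Correctness.} By Lemma~\ref{lem:keys}, $\Dir(g)$ is the disjunction of the $\App(z)$ with $r(z)>r(g)$ and $h(z)\cf h(g)$. Formula \eqref{eq:fall} covers exactly the fallback clause. The inner disjunction of \eqref{eq:att} is thus $\Dir(g)\vee\Fall(r(g),h(g))$, whatever $e$ is. Another use of Lemma~\ref{lem:keys} gives \eqref{eq:cautious}.

The first method groups the terms of \eqref{eq:fall} by $\chi$. The group of $\chi$ equals $J(\gamma,\chi)$ if $(\gamma,\chi)$ is special, and $x(\chi)$ otherwise. For popular $\nu$, the second method groups the terms by $\zeta$. For other $\nu$, it groups those with long $\zeta$ by $\zeta$ and the rest by $\chi$. Both methods therefore compute \eqref{eq:fall}.

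\emph{Cost outside the two methods.} The sets $I,Q$ and the nodes $Z$, $\Dir$, $x$, $T$ and $\Att_X$ cost $O(\Sigma)$ by Lemma~\ref{lem:keys}. If $s=0$, all $B$ and $\Fall$ are $\fv$ and the total cost is linear, so assume $s\ge1$. For nonnegative weights $w$ on $R^*$ with sum $W$,
\begin{equation}\label{eq:cn}
\sum_{\zeta>\gamma}\min\{w(\zeta),w(\gamma)\}\le2W\sqrt s.
\end{equation}
Indeed, the pairs with $w(\gamma)\le W/\sqrt s$ contribute at most $W\sqrt s$. There are at most $\sqrt s$ other rules $\gamma$, and each contributes at most $W$.

To find the wires of the nodes $B$, for each pair $\zeta>\gamma$ we scan the smaller of $K[\zeta]$ and $K[\gamma]$, and look up the mates in the other. This costs $O(\ell^2s)$ by Lemma~\ref{lem:keys}. It also costs $O(\Sigma\sqrt s)$, by \eqref{eq:cn} with $w(\rho)=|K[\rho]|$. The set $H$ is found in the same way from the sets $K(\rho)$, within the same bounds.

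\emph{Cost of the first method.} The pools have $O(\Sigma)$ entries. There are at most $\ell s$ triples $(\gamma,\zeta,\chi)$ with $\gamma>\zeta$ and $\chi\in C(\zeta)$. Listing them gives the special pairs and all omissions of the gates $J$. For each special pair $(\gamma,\chi)$ and each $\nu\in C(\gamma)$, we look up $(\chi,\nu)$ in $H$. This gives all omissions and extra wires of the nodes $\Fall$ in at most $\ell^2s$ steps.

\emph{Cost of the second method.} There are at most $\sqrt s$ long rules and at most $\sqrt s$ popular elements. For a popular $\nu$, one scan of $I$ builds all $y(\cdot,\nu)$, and one scan of $>$ finds all omissions of the gates $\Fall(\cdot,\nu)$. For a long $\zeta$, one scan of $H$ builds all $y(\zeta,\cdot)$. Each scan costs $O(\Sigma)$.

There are at most $|Q|\le\Sigma$ formulas \eqref{eq:unpop}, each with at most $2\sqrt s$ candidate terms. This also bounds the number of gates $J'$. Their pools have at most $|I|\le\Sigma$ entries. Their omissions are found by listing the triples $(\gamma,\zeta,\chi)$ with $\gamma>\zeta$, $\zeta$ short and $\chi\in C(\zeta)$, of which there are at most $s\cdot\Sigma/\sqrt s$. The total is $O(\Sigma\sqrt s)$. \qed
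\end{proof}

\begin{lemma}\label{lem:prop}
Given a network for $D$ of size $S$, \textsc{Propagate} computes the extension of $D$ in time $O(S)$.
\end{lemma}
\begin{proof}
Some entry outside $E_G$ has been processed as $\tv$ iff $n^+>n^+_G$. All entries outside $E_G$ have been processed as $\fv$ iff $n^\circ=n^\circ_G$. The test is therefore correct. The first condition can begin to hold only when $n^+$ increases, and the second only when $n^\circ$ decreases. No necessary test is skipped. If $|E_G|<n^+-1$, then $G$ was found true no later than when $n^+$ reached $|E_G|+1$. If $|E_G|<n^\circ$, then $n^\circ_G<n^\circ$.

We sort the gates of each pool by decreasing $|E_G|$, using one global bucket sort, so that those to be tested form a prefix. Since $n^+$ only increases and $n^\circ$ only decreases, $G$ is tested at most $2|E_G|+3$ times. Each entry keeps a list of the gates that omit it, so updating their counts costs $O(\sum_G|E_G|)$ in all. The remaining work is constant per node, wire and pool entry. The total is $O(S)$.

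By induction on the run and by persistence, every value given to a gate is the value of the function it computes at the current input valuation. The assignments to inputs, in the order in which they are made, therefore form a proof.

At termination, every gate has the value determined by its arguments. Since the network is acyclic, each $[Xe]$ equals $\Phi(Xe)$ under the final valuation. Take any proof, and suppose that its first $i$ steps agree with this valuation. By persistence, the formula that justifies step $i+1$ has the same value under the final valuation, so that step agrees too. Hence every conclusion in the extension is returned. \qed
\end{proof}

\begin{theorem}\label{th:main}
For every theory, Algorithm \textsc{Extension} terminates and returns the extension. It is deterministic, and its running time is
\begin{enumerate}
\item $O(\Sigma+\ell s)$, and hence $O(\Sigma^2)$, in the simple variant;
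\item $O(\Sigma+\min\{\ell^2s,\Sigma\sqrt s\})$, and hence $O(\Sigma^{3/2})$, in the cautious variant.
\end{enumerate}
If $\ell$ is bounded by a constant, both variants take time $O(\Sigma)$. The superiority relation need not be acyclic.
\end{theorem}
\begin{proof}
Steps 1, 2 and 4 take time $O(\Sigma)$. In Step 4, the elements that conflict with a member of $F\cup R$ are found by marking the keys of $F\cup R$ and looking up mates. By Lemmas~\ref{lem:simple} and~\ref{lem:cautious}, Steps 1--4 build a network for $D$ within the stated bounds. Lemma~\ref{lem:prop} completes the proof, since $\ell,s\le\Sigma$. \qed
\end{proof}

\begin{remark}\label{rem:whole}
Consider the other reading of the cautious conditions for rule expressions. Attack and rebuttal then require a conflict between the two whole meta-rules, including the recursive clause. The fallback comparison $C(\zeta)>C(\gamma)$ applies to heads with one element.

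Give each meta-rule its own keys, together with a marked copy of the keys of the rule expressions in its head. Two meta-rules now conflict iff they hold mates. These sets have size $O(\ell^2)$ and total size $O(\Sigma)$. For each meta-rule, form one disjunction of $\App(o)$ over its positions holding rule expressions. Build $Z$, $B$, $\Dir$ and $T$ with these disjunctions and keys in place of individual positions. Then \eqref{eq:cautious} gives the attack on each meta-rule, and its negation is conjoined with each supporting position of that rule. Two meta-rules whose heads are single rule expressions conflict iff their heads do, so $\Fall$ is built as before on those rules. The estimates of Lemma~\ref{lem:cautious}, and hence Theorem~\ref{th:main}, are unchanged.
\end{remark}

We now turn to the question on nesting raised in \cite{dmr}. In a \emph{nested theory}, a rule expression may be any rule or its negation, and $R^*$ contains the rules occurring at any depth. When contents are compared, embedded rules are identified by their labels. The relation $\#$ is closed under the recursive clause. All other definitions stay the same.

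\begin{theorem}\label{th:nested}
In both variants, the extension of a nested theory can be computed in time $O(\Sigma^2)$, whatever the depth of nesting.
\end{theorem}
\begin{proof}
We first tabulate $\#$. The bound $\sum_e|K(e)|=O(\Sigma)$ still holds, so all pairs of elements holding mates can be listed in time $O(\Sigma^2)$. The recursive clause descends to proper subterms. With memoisation it costs $O(|C(\rho)|\,|C(\rho')|)$ for a pair $\rho,\rho'$, and thus $O(\Sigma^2)$ in all.

In the simple variant, build the nodes $\Df$ with at most $\ell s\le\Sigma^2$ wires. The inner disjunction of \eqref{eq:att} is a disjunction of two of them. In the cautious variant it does not depend on $e$, and we build it once for each $g$ with at most $\Sigma$ wires. In either case \eqref{eq:att} now costs $O(1)$ for each pair $(e,g)$. The rest of the network is built as before, with conflicts read from the table, and Lemma~\ref{lem:prop} applies. \qed
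\end{proof}

\section{Lower Bounds}\label{sec:lower}

All theories in this section have one level of nesting, an acyclic superiority relation, no defeaters and no permission rules. Their embedded rules are not in $R$ and have no constitutive support. Each embedded rule $\alpha$ therefore satisfies $-\partial_\Cost\alpha$, and an obligation to have it is always violated.

\subsection{Reductions}

In \emph{Orthogonal Vectors} (OV) we are given two lists of $n$ vectors in $\{0,1\}^d$, and ask whether some vector of the first is orthogonal to some vector of the second. The moderate-dimension OV conjecture \cite{gikw} states that no algorithm solves this in time $O(n^{2-\varepsilon}\,\mathrm{poly}(d))$ for any $\varepsilon>0$.

Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be such vectors. We may assume that no $a_i$ is zero, by adding a coordinate that is $1$ in every $a_i$ and $0$ in every $b_j$. Let $\alpha_1,\dots,\alpha_m,\varphi$ be standard rules, all with content $\emptyset\To_\Cost p$. The theory $D(a,b)$ has facts $y_1,\dots,y_n$ and rules
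\begin{gather*}
\zeta_k\colon\emptyset\To_\Obl\bigotimes_{i\,:\,a_i[k]=1}\alpha_i,\qquad
\gamma_j\colon y_j\To_\Obl\neg\varphi,\\
\theta\colon\Obl\alpha_1,\dots,\Obl\alpha_m\To_\Cost q.
\end{gather*}
Chains are in increasing order of $i$, and $\zeta_k$ is left out if its chain is empty. We put $\zeta_k>\gamma_j$ iff $b_j[k]=1$. Then $n\le\Sigma=O((m+n)d)$ and $\ell\le m$.

\begin{lemma}\label{lem:ov}
In the simple variant, $D(a,b)$ proves $+\partial_\Cost q$ iff no $a_i$ is orthogonal to any $b_j$.
\end{lemma}
\begin{proof}
Suppose that $+\partial_\Obl\alpha_{i'}$ has been proved for all $i'<i$. Then every position holding $\alpha_i$ becomes applicable, and there is at least one. The attackers of $\alpha_i$ are the positions of $\gamma_1,\dots,\gamma_n$, and all become applicable. No position holds $\varphi$. Hence $\gamma_j$ is rebutted for $\alpha_i$ iff some $\zeta_k>\gamma_j$ has $\alpha_i$ in its head, that is, iff $a_i[k]=b_j[k]=1$ for some $k$.

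We thus obtain $-\partial_\Obl\alpha_i$ if $a_i$ is orthogonal to some $b_j$, and $+\partial_\Obl\alpha_i$ otherwise. If there is no orthogonal pair, induction makes $\theta$ applicable and $q$ is proved. If there is one, the least $i$ involved makes $\theta$ discarded and $q$ is refuted. \qed
\end{proof}

\begin{theorem}\label{th:ov}
Let $0<\varepsilon\le\lambda\le1$. Suppose that provability of a literal in the simple variant can be decided in time $O(\Sigma^{1+\lambda-\varepsilon})$ on theories with $\ell\le\Sigma^\lambda$. Then OV can be solved in time $O(n^{2-\varepsilon}d^2)$.
\end{theorem}
\begin{proof}
Split the first list into $O(n^{1-\lambda})$ groups of at most $n^\lambda$ vectors. Apply Lemma~\ref{lem:ov} to each group and the whole second list. Each theory has size $O(nd)$ and satisfies $\ell\le n^\lambda\le\Sigma^\lambda$. The total time is $O(n^{1-\lambda}(nd)^{1+\lambda-\varepsilon})$, which is $O(n^{2-\varepsilon}d^2)$. \qed
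\end{proof}

On these theories Theorem~\ref{th:main} gives time $O(\Sigma^{1+\lambda})$. Under the OV conjecture its exponent is therefore optimal for every $\lambda\in(0,1]$.

For the cautious variant we use triangles. Given distinct atoms $p_v$ and $q_w$, define the standard rules
\begin{equation}\label{eq:chinu}
\chi_v\colon\emptyset\To_\Obl p_v,\qquad\nu_{wv}\colon\emptyset\To_\Obl p_v\otimes q_w.
\end{equation}
Among these rules and their negations, each rule conflicts with its own negation, and $\chi_v\cf\nu_{wv}$ for all $w$. There are no other conflicts.

\begin{theorem}\label{th:tri}
From a graph with $m$ edges one can construct, in time $O(m)$, a theory of size $O(m)$ and a literal that is provable in the cautious variant iff the graph has no triangle.
\end{theorem}
\begin{proof}
Let the vertices be $1,\dots,n$, none of them isolated, and let $N(v)$ be the set of neighbours of $v$. The only fact is $t_0$. The rules are
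\begin{align*}
\zeta_u&\colon\emptyset\To_\Obl\textstyle\bigotimes_{v\in N(u)}\chi_v&&\text{in decreasing order of }v,\\
\gamma_w&\colon\emptyset\To_\Obl\textstyle\bigotimes_{v\in N(w)}(\neg t_{v-1}\otimes\nu_{wv})&&\text{in increasing order of }v,\\
\beta_{wv}&\colon\emptyset\To_\Obl\neg\nu_{wv}&&\text{for }v\in N(w),\\
\tau_v&\colon t_v\To_\Obl\neg\chi_v,\\
\theta_v&\colon\{t_{v-1}\}\cup\{\neg\Obl\neg\nu_{wv}:w\in N(v)\}\To_\Cost t_v.
\end{align*}
We put $\tau_v>\zeta_u$ for $u\in N(v)$, $\zeta_u>\gamma_w$ for $w\in N(u)$, and $\gamma_w>\beta_{wv}$. The size is $O(m)$, and the fallback clause never applies. We show that $+\partial_\Cost t_n$ is provable iff there is no triangle.

Let $z_{uv}$ be the position of $\chi_v$ in $\zeta_u$, and $g_{wv}$ that of $\nu_{wv}$ in $\gamma_w$. The only attacker of $\neg\nu_{wv}$ is $g_{wv}$, so
\begin{equation}\label{eq:reader}
\Phi(\Obl\neg\nu_{wv})=[\Cost\beta_{wv}]\wedge\Big(\neg\App(g_{wv})\vee\bigvee_{u\in N(v)\cap N(w)}\App(z_{uv})\Big).
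\end{equation}

\emph{Suppose there is no triangle.} We prove $+\partial_\Cost t_v$, and $+\partial_\Obl\nu_{wv}$ for all $w\in N(v)$, by induction on $v$. Fix $w\in N(v)$ and follow the head of $\gamma_w$ up to $g_{wv}$. Each literal $\neg t_{x-1}$ on the way has $x\le v$. It becomes obligatory because it has no $\Obl$-attacker, and it is violated because $t_{x-1}$ has been proved. Each $\nu_{wx}$ on the way has $x<v$, and is obligatory and violated. Hence $g_{wv}$ becomes applicable.

The last disjunction in \eqref{eq:reader} is empty, so $-\partial_\Obl\neg\nu_{wv}$ follows for every $w\in N(v)$. Now $\theta_v$ gives $+\partial_\Cost t_v$, and $\tau_v$ becomes applicable. The attackers of $\nu_{wv}$ are the positions $z_{uv}$, which $\tau_v$ rebuts, and the position of $\beta_{wv}$, which $g_{wv}$ rebuts. Thus $+\partial_\Obl\nu_{wv}$.

\emph{Suppose $u,v,w$ form a triangle}, and that some proof contains $+\partial_\Cost t_n$. For $x\ge1$, every step $+\partial_\Cost t_x$ is preceded by $+\partial_\Cost t_{x-1}$. Let $P$ be the part of the proof before the first occurrence of $+\partial_\Cost t_v$. Then $P$ contains no $+\partial_\Cost t_x$ with $x\ge v$.

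Neither $-\partial_\Cost\zeta_{u'}$ nor $+\partial_\Cost\chi_{x'}$ is ever provable. A position $z_{u'x}$ can therefore be discarded only by a step $-\partial_\Obl\chi_{x'}$ with $x'>x$. We claim that $P$ contains no step $-\partial_\Obl\chi_x$ with $x>v$. Otherwise consider the first one. The attackers of $\chi_x$ are the position of $\tau_x$ and the positions $g_{w'x}$. They require $t_x$ and $t_{x-1}$ respectively, so none is applicable. Hence all supporting positions $z_{u'x}$ are already discarded. There is at least one, so some $-\partial_\Obl\chi_{x'}$ with $x'>x$ occurs earlier, a contradiction.

It follows that $z_{uv}$ is not discarded within $P$. By \eqref{eq:reader}, $P$ does not contain $-\partial_\Obl\neg\nu_{wv}$. But $\theta_v$, the only rule for $t_v$, needs this conclusion. This is again a contradiction. \qed
\end{proof}

An algorithm running in time $O(\Sigma^{3/2-\varepsilon})$, with $0<\varepsilon\le1/2$, would thus detect triangles in $n$-vertex graphs in time $O(n^{3-2\varepsilon})$. A truly subcubic combinatorial algorithm for triangle detection yields one for Boolean matrix multiplication \cite{vww}, and the Boolean matrix multiplication conjecture states that there is none. Here ``combinatorial'' has its customary informal meaning, which excludes algebraic fast matrix multiplication. Our algorithms and reductions are of this kind.

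\subsection{Unconditional Bounds for Networks}

The \emph{Boolean sums} of a $0/1$ matrix $M$ are the functions $\bigvee_{j:M_{ij}=1}x_j$, one for each row $i$. The matrix is \emph{$t$-free} if it has no $t\times t$ submatrix of ones. We use the following theorem \cite{mehlhorn,pippenger}.
\begin{quote}
$(*)$ For every $t\ge2$ there is $c>0$ such that, if a $t$-free $n\times n$ matrix has $N$ ones, then every Boolean circuit of binary $\wedge$ and $\vee$ gates computing its Boolean sums has at least $cN-n$ gates.
\end{quote}
Such circuits are called \emph{monotone}. Constants may be allowed, since they can be eliminated.

\begin{lemma}\label{lem:matrix}
For every $\delta>0$ there is $t$ such that the following holds for all large $n$. There are vectors $a_1,\dots,a_n,b_1,\dots,b_n$ of dimension $O_\delta(\log n)$ whose orthogonality matrix, defined by $M_{ij}=1$ iff $a_i\perp b_j$, is $t$-free and has at least $n^{2-\delta}$ ones.
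\end{lemma}
\begin{proof}
Take an integer $t>\max\{2,26/\delta\}$ and let $d=\lceil12t\ln n\rceil\le13t\ln n$. Set each coordinate of each vector to $1$ independently with probability $1/t$.

Fix $t$ vectors from each list. A given coordinate has a $1$ in both groups with probability $(1-(1-1/t)^t)^2\ge1/4$. The groups are therefore mutually orthogonal with probability at most $e^{-d/4}\le n^{-3t}$. So $M$ fails to be $t$-free with probability at most $n^{2t}n^{-3t}=n^{-t}$.

A single pair is orthogonal with probability $(1-t^{-2})^d\ge e^{-2d/t^2}\ge n^{-26/t}$. Outcomes that are not $t$-free contribute at most $n^{2-t}\le1$ to the expected number of ones. Some $t$-free outcome thus has at least $n^{2-26/t}-1\ge n^{2-\delta}$ ones. \qed
\end{proof}

\begin{theorem}\label{th:net}
For every $\varepsilon>0$ there are arbitrarily large theories for which every network has size $\Omega(\Sigma^{2-\varepsilon})$ in the simple variant. Likewise, there are arbitrarily large theories for which every network has size $\Omega(\Sigma^{3/2-\varepsilon})$ in the cautious variant.
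\end{theorem}
\begin{proof}
Consider a network of size $S$. Place a balanced binary tree of disjunctions over each pool. A gate with $k$ omissions ranges over at most $k+1$ intervals, and each interval is a disjunction of $O(\log S)$ tree nodes. We may therefore assume that there are $O(S\log S)$ gates, all ordinary and of arity at most two.

We shall designate some atoms $y$, and let each $[\Cost y]$ vary over $\{\uv,\tv\}$, encoded by a bit $\hat y$ that is $1$ for $\tv$. The other variables are fixed: $[\Cost\rho]=\tv$ for $\rho\in R$, $[\Cost\rho]=\fv$ for embedded $\rho$, every $[\Obl e]=\tv$, and the rest arbitrarily. Represent each node by the two bits ``is $\tv$'' and ``is $\fv$''. Negation swaps them, and a conjunction or disjunction needs one Boolean $\wedge$ and one Boolean $\vee$. We obtain a monotone circuit in the bits $\hat y$, of size $O(S\log S)$, that computes both bits of every output.

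Fix $0<\delta<\min\{\varepsilon,1\}$, and take $a$, $b$ and $M$ from Lemma~\ref{lem:matrix}.

\emph{Simple variant.} Use $D(a,b)$, which has size $O(n\log n)$, and designate $y_1,\dots,y_n$. Every position of every $\zeta_k$ is applicable under our valuations, so
\[
\Phi(\Obl\alpha_i)=\neg\bigvee_{j\,:\,M_{ij}=1}[\Cost y_j].
\]
The ``is $\fv$'' bits of these outputs are the Boolean sums of $M$. By $(*)$ we have $S\log S=\Omega(n^{2-\delta})$, and so $S=\Omega(\Sigma^{2-\varepsilon})$.

\emph{Cautious variant.} Let $u,v,w$ range over $1,\dots,n$. With the rules \eqref{eq:chinu}, take
\[
\zeta_u\colon\emptyset\To_\Obl\bigotimes_{v=1}^n(\neg y_{uv}\otimes\chi_v),\qquad
\gamma_w\colon\emptyset\To_\Obl\bigotimes_{v=1}^n\nu_{wv},\qquad
\beta_{wv}\colon\emptyset\To_\Obl\neg\nu_{wv},
\]
and put $\zeta_u>\gamma_w$ iff $M_{wu}=1$. This theory has size $\Theta(n^2)$. Designate all $y_{uv}$. Every position of $\gamma_w$ is applicable, so, as in \eqref{eq:reader}, the ``is $\tv$'' bit of $\Phi(\Obl\neg\nu_{wv})$ is
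\[
f_{wv}=\bigvee_{u\,:\,M_{wu}=1}\ \bigwedge_{x\le v}\hat y_{ux}.
\]
For $0\le v\le n$, let $\pi_v$ be the assignment with $\hat y_{ux}=1$ iff $x\le v$. Call \emph{layer $v$} the set of assignments lying coordinatewise between $\pi_{v-1}$ and $\pi_v$. On layer $v$, the functions $f_{1v},\dots,f_{nv}$ are the Boolean sums of $M$ in $\hat y_{1v},\dots,\hat y_{nv}$. By $(*)$, $\Omega(n^{2-\delta})$ gates are non-constant on this layer.

By monotonicity, such a gate is $0$ at $\pi_{v-1}$ and $1$ at $\pi_v$. Since $\pi_0\le\dots\le\pi_n$, this happens for at most one $v$. Summing over the layers gives $S\log S=\Omega(n^{3-\delta})$, and so $S=\Omega(\Sigma^{3/2-\varepsilon})$. \qed
\end{proof}

Theorem~\ref{th:net} concerns networks that are correct under every valuation, as Definition~\ref{def:net} requires. It is not a lower bound on the running time of arbitrary programs.

\section{Related Work}\label{sec:related}

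The closest work is \cite{dmr}, from which we take the logic, the measure of size and the question on nesting. It extends the non-deontic meta-logic of \cite{jelia}. Maher \cite{maher} proved the linear bound for propositional Defeasible Logic. Governatori et al.\ \cite{gors} state a linear bound for a deontic logic with reparation chains but no meta-rules, using a measure of size that does not count the superiority relation. Our lower bounds use meta-rules and do not concern that logic.

Reading defeasible proof conditions in three-valued logic goes back to the meta-programs of Maher and Governatori \cite{mg}, and rests on the three-valued semantics of logic programs initiated by Fitting \cite{fitting}. Bounding complexity by the size of a grounded meta-program appears in \cite{annotated}. Propagation with counters is due to Dowling and Gallier \cite{dg}. Kulikov et al.\ \cite{kmmp} showed that sums with few omitted terms have circuits of linear size over any commutative semigroup. Pooled gates exploit the same phenomenon through counters. Inequality \eqref{eq:cn} and the separation of large from small degrees are standard in the listing of short cycles \cite{cn}. What we add is the decomposition of conflict and rebuttal that makes these tools applicable.

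Passing from three-valued to monotone circuits is known from the study of hazard-free circuits \cite{hazard}. Random constructions in the spirit of Lemma~\ref{lem:matrix} were used by Katz \cite{katz}, and Choudhury et al.\ \cite{clss} prove a monotone version of the OV conjecture.

Several hypotheses of fine-grained complexity, including the Strong Exponential Time Hypothesis, have recently been reported false; see \cite[Section 1.3]{bg}. We assume none of those, and we know of no refutation of the two conjectures used here. For combinatorial Boolean matrix multiplication, the best bound we know is $n^3/2^{\Omega(\sqrt{\log n})}$ \cite{clw}. Theorems~\ref{th:ov} and~\ref{th:tri} are reductions, and hold whatever the fate of the conjectures.

\section{Conclusions and Further Developments}\label{sec:conc}

With chains of bounded length, deontic meta-rules can be handled in linear time. With arbitrary chains, the bound $O(\Sigma^5)$ drops to $O(\Sigma^2)$ in the simple variant and to $O(\Sigma^{3/2})$ in the cautious one. Both exponents are exact for networks. For other algorithms their optimality is conditional, and in the cautious case it is limited to combinatorial methods.

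Three questions remain open. Can fast matrix multiplication bring the cautious exponent below $3/2$? Would a truly subquadratic algorithm for OV give one for the simple variant, making the two problems equivalent? Does the cautious variant remain subquadratic when nesting is unbounded?

\end{document}
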